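# Multivariate Kolmogorov–Smirnov Testing in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from two unknown distributions on $\mathbb R^d$, the Kolmogorov–Smirnov (KS) test compares their empirical distribution functions and is calibrated by permuting the sample labels. For $d\ge3$, the best known worst-case time for computing its statistic on $n$ points is about $n^{d/2}$. Sample-optimal tests with near-linear running time were known only for $d\le 4$. We remove the restriction on the dimension. We give an algorithm that always returns the exact statistic. For every fixed $d$, every point set and comparable sample sizes, it takes $O(n\log n)$ time on all but an $n^{-\omega(1)}$ fraction of the labelings. Treating a timeout as evidence against the null hypothesis gives a valid test that takes $O(n\log n)$ time per permutation. Against every alternative, it has at least the power of the KS permutation test, up to $n^{-\omega(1)}$ per permutation. A second test, which takes linear time after sorting, attains the optimal sample complexity $\Theta((d+\log(1/\delta))/\varepsilon^2)$.

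## 1 Introduction

Deciding whether two samples come from the same distribution is a basic task in machine learning, arising in the detection of distribution shift and in the evaluation of generative models. On the line, the KS test is a standard solution. It has no tuning parameter, does not depend on the units of measurement, and costs no more than sorting. Its multivariate version, studied by Bickel [3] and Peacock [13], keeps the first two properties but appears to lose the third. Computing the statistic is a weighted depth problem, for which the best known worst-case time is about $n^{d/2}$ when $d\ge3$ [5]. For closely related discrepancy problems, the exponent must grow linearly in $d$ under the Exponential Time Hypothesis [9]. The common shortcut of examining only orthants cornered at data points [8] gives an unstable statistic [11].

The closest earlier work is that of Jacobs, Namjoo and Phillips [11]. For $d\le4$ they approximate the statistic to its statistical accuracy in near-linear time and derive near-linear-time tests. They also show that a near-linear-time approximation for $d>4$ would break a widely held complexity conjecture. This leaves open whether the *test* can be carried out in near-linear time for $d\ge5$ without statistical loss.

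We show that it can, in every fixed dimension. The reason is that inputs on which the statistic is hard to compute almost never arise under the null hypothesis, however the points are placed. A test may therefore reject whenever the computation runs too long.

Our contributions are the following.

- We compute the *exact* KS statistic of randomly labeled points in $O(n\log n)$ time, in expectation and with probability $1-n^{-\omega(1)}$. No assumption is made on the points, and ties are allowed. The result extends to boxes and to decision trees of bounded size.
- We obtain a valid permutation test with *worst-case* near-linear running time and at least the power of the KS permutation test, up to a negligible term.
- We give a test whose sample complexity is *optimal in all parameters*, including $d$, and which runs in time $(2d)^{O(d)}n$ after sorting.

Several ingredients have precedents. Bounding a discrepancy on a partition of the parameter space is the method of Thiémard [14]. Our error certificate is a chaining bound evaluated on a multilevel structure of large fan-out, as in range searching [2]. Sparse multiscale families of rectangles also underlie fast scan statistics [15]. That randomness separates an optimum from its competitors is the winner-gap principle of Beier and Vöcking [1], and fast branch-and-bound is known for approximately maximizing a Brownian path [10]. The new step is to show that, for an arbitrary point set in any dimension, the near-maximizers can be enclosed in a few much smaller instances of the same problem.

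## 2 Kolmogorov–Smirnov Testing via Local Discrepancy

Inequalities between vectors are coordinatewise, and logarithms are natural.

**Definition 2.1.** The KS distance between distributions $P,Q$ on $\mathbb R^d$ is
$$d_{KS}(P,Q)=\sup_{b\in\mathbb R^d}|P(x\le b)-Q(x\le b)|.$$
The KS statistic $D$ of two samples is the KS distance between their empirical distributions.

Pool the samples and list them in uniformly random order as $x_1,\dots,x_n$. Put $y_j=1$ for the $\pi n$ points of the first sample and $y_j=0$ for the others. Replace each coordinate by its rank among the distinct values, so that $x_j\in\{1,\dots,n\}^d$. For $V\subseteq[n]$ and $b\in\{0,\dots,n\}^d$, let
$$S(V)=\sum_{j\in V}(y_j-\pi),\qquad \mathcal O(b)=\{j:x_j\le b\},\qquad T(V)=\max_b|S(V\cap \mathcal O(b))|.$$
We call $T(V)$ the *local discrepancy* of $V$. Then $D=T([n])/(n\pi(1-\pi))$.

We use two models, and in both the points are fixed and arbitrary. *Permuted labels* are uniform among the vectors with $\pi n$ ones; this is their conditional law when $P=Q$. *Independent labels* are i.i.d. Bernoulli$(\pi)$.

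Orthants have VC dimension $d$. The next bound is the classical combination of symmetrization, chaining for VC classes and the bounded differences inequality [4, 7].

**Theorem 1.** There is an absolute constant $c$ such that, for independent labels, every fixed $V$ and every $z>0$,
$$\Pr\big[T(V)>c\sqrt{|V|(d+z)}\big]\le e^{-z}.$$

Our algorithm handles more than orthants. Fix any $\varphi:\{0,1\}^d\to\{0,1\}$ and let
$$A(b)=\{j:\varphi(\mathbf 1\{x_{j1}\le b_1\},\dots,\mathbf 1\{x_{jd}\le b_d\})=1\},\qquad F(b)=S(A(b)).$$
Orthants correspond to $\varphi=\mathrm{AND}$. We describe how to maximize $F$. Exchanging the two labels maximizes $-F$.

**Cells and grids.** A *cell* $C=[l,h]$ is the set of integer vectors $b$ with $l\le b\le h$. Write $f(C)=\max_{b\in C}F(b)$. The *undecided set* $U(C)$ consists of the $j$ whose membership in $A(b)$ is not constant over $b\in C$. The comparisons of $x_j$ with any $b\in C$ agree with its comparisons with some corner of $C$. Hence $j\in U(C)$ if and only if its membership differs between two corners.

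A *grid* in $C$ is a product of partitions of the sides of $C$ into integer intervals. The *slab* of $V$ over an interval $\{l',\dots,h'\}$ of coordinate $i$ is $\{j\in V:l'<x_{ji}\le h'\}$. The *$r$-grid of $V$ in $C$* is obtained by scanning each side from left to right and making each interval as long as possible, subject to its slab having at most $|V|/r$ points. An interval with one element has an empty slab, so this is well defined even with ties. The construction does not use the labels.

**A certificate.** For a set $V$ of size $M\ge1$, put
$$q=\max\{\lceil M^{1/(3d)}\rceil,16d^4\},\qquad k=\Big\lceil \frac{2\log M}{3\log q}\Big\rceil\le 2d.$$
Build a tree of depth $k$ with root $V$. The children of a node $W$ are the slabs of $W$, in all $d$ coordinates, in the $q$-grid of $W$ in $\{0,\dots,n\}^d$. Let $G(W)$ be the maximum of $|S(W\cap\mathcal O(l))|$ over the lower corners $l$ of the cells of this grid. Define $\Lambda(\emptyset)=0$ and
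$$\Lambda(V)=\lceil\sqrt M\,\rceil+\sum_{t=0}^{k-1}d^{\,t}\max_{W\text{ at depth }t}G(W).\tag{1}$$
Lemma 3.2 shows that $\Lambda(V)$ is always an upper bound on $T(V)$, and that it is small for random labels.

The algorithm uses a coarse resolution $r$ and a fine resolution $R$:
$$r=\max\{d^2,\lceil n^{1/(20d^2)}\rceil\},\qquad R=\lceil n^{1/(2d)}\rceil .$$
It evaluates coarse cells accurately on a fine grid, discards those that cannot contain the maximum, and merges the survivors before recursing.

---

**Algorithm 1.** $\mathrm{Maximize}(C)$, first called with $C=\{0,\dots,n\}^d$. Write $U=U(C)$ and $M=|U|$.

1. If $M\le R$, return the maximum of $F$ over the lower corners of the $(M+1)$-grid of $U$ in $C$.
2. Let the *coarse grid* be the $r$-grid of $U$ in $C$. Let the *fine grid* be its common refinement with the $R$-grid of $U$ in $C$.
3. Put $\lambda=3^d d\max_V\Lambda(V)$, where $V$ ranges over the slabs of $U$ in the fine grid.
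4. For each coarse cell $C'$, let $g(C')$ be the maximum of $F$ over the lower corners of the fine cells in $C'$. Call $C'$ *live* if $g(C')+\lambda\ge\max_{C''}g(C'')$.
5. A *block* is a cell that is a union of coarse cells. Call it *light* if its undecided set has at most $M/\sqrt r$ points. Cover the live cells by light blocks, using the greedy set cover algorithm.
6. Call $\mathrm{Maximize}$ on each chosen block and return the largest result.

---

**Remark 2.1.** Step 5 deals with degenerate point sets. Many different coarse cells may describe nearly the same subset of the data, and then all of them can be live at once.

## 3 Theoretical Results

The analysis rests on four lemmas. All proofs are in the appendix. The first lemma is deterministic, and the second concerns the certificate.

**Lemma 3.1.** An $r$-grid has at most $r$ intervals per coordinate. Moreover, let $V_1,\dots,V_d$ be the slabs of a set $V$ over the sides of a cell $[l,h]$. Then $V\cap U([l,h])\subseteq\bigcup_iV_i$, and for every $b\in[l,h]$,
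$$|S(V\cap\mathcal O(b))-S(V\cap\mathcal O(l))|\le\sum_iT(V_i),\tag{2}$$
$$|S(V\cap A(b))-S(V\cap A(l))|\le3^d\sum_iT(V_i).\tag{3}$$

**Lemma 3.2.** For every labeling, $T(V)\le\Lambda(V)$. There is an absolute constant $c_0$ such that, for independent labels, every fixed $V$ and every $z>0$,
$$\Pr\big[\Lambda(V)>c_0\sqrt{|V|(d+z)}\big]\le e^{-z}.$$

The next two lemmas describe the near-maximizers of $F$. In both, the labels are independent with $\pi\in[\pi_0,1-\pi_0]$, $K$ is a positive integer, and $n$ is sufficiently large in terms of $d,K,\pi_0$. Implied constants depend only on these three quantities. Fix a cell $C$ with $M=|U(C)|>R$ and put
$$w=\sqrt{M/R}\,\log n,\qquad \rho=(M/r)\log n .$$
Call $a\in C$ *near-optimal* if $F(a)\ge f(C)-w$.

**Lemma 3.3.** With probability at least $1-n^{-K}$, there is a set $\mathcal A$ of $O(1)$ near-optimal points with the following property. For each coarse cell $C'$ containing a near-optimal point, some $a\in\mathcal A$ satisfies $|A(b)\triangle A(a)|\le\rho$ for all $b\in C'$.

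**Lemma 3.4.** With probability at least $1-n^{-K}$, every near-optimal $a$ has a grid $\Gamma_a$ in $C$, with $O(\log^7n)$ intervals per coordinate, such that for all $b,b'$ in the same cell of $\Gamma_a$,
$$|A(b)\triangle A(a)|\le\rho\quad\Longrightarrow\quad|A(b')\triangle A(a)|\le12\rho\log^4n .$$

The certificate alone already yields a minimax optimal test.

**Theorem 2.** Let $0<\varepsilon\le1/10$ and $0<\delta\le1/8$. There is a test that distinguishes $P=Q$ from $d_{KS}(P,Q)>\varepsilon$, with both error probabilities at most $\delta$, using at most
$$n=O\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)$$
samples from each distribution and time $O(dn\log n)+(2d)^{O(d)}n$. Every test with these error probabilities needs $\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples. All implied constants are absolute.

Our main theorem concerns the statistic itself.

**Theorem 3.** Algorithm 1, applied to $F$ and $-F$, computes $\max_b|F(b)|$ exactly on every input. Moreover, for each $d$ there is a constant $c_d$ with the following property. For every $K$ and $\pi_0>0$ there is an $n_0$ such that, for all $n\ge n_0$, all points $x_1,\dots,x_n\in\mathbb R^d$, all $\varphi$ and all $\pi\in[\pi_0,1-\pi_0]$,
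$$\Pr\big[\text{the running time exceeds }c_d\,n\log n\big]\le n^{-K}$$
under both independent and permuted labels. The expected running time is $O(n\log n)$.

**Remark 3.1.** This is consistent with the hardness results in [9, 11], which concern worst-case inputs. Here the points are worst-case, but the labels are random.

To obtain a test, put $D^*=D$ if the computation finishes within $c_dn\log n$ steps, and $D^*=+\infty$ otherwise. Let $y^0$ be the observed labels, and let $y^1,\dots,y^B$ be independent random permutations of them. The KS permutation $p$-value and its replacement are
$$p=\frac{1+\#\{i\ge1:D(y^i)\ge D(y^0)\}}{B+1},\qquad p^*=\frac{1+\#\{i\ge1:D^*(y^i)\ge D^*(y^0)\}}{B+1}.$$

**Corollary 3.1.** For fixed $d$, the value $p^*$ is computable in $O((B+1)n\log n)$ time on every input. If $P=Q$, then $\Pr[p^*\le\alpha]\le\alpha$ for all $\alpha$ and all sample sizes. Under the conditions of Theorem 3:

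1. For every data set, $p^*\le p$ with probability at least $1-Bn^{-K}$. Hence, at every level and against every pair $(P,Q)$, the power is at least that of the KS permutation test minus $Bn^{-K}$.
2. If $\int(\sqrt{dP}-\sqrt{dQ})^2\le\beta(\log n)/n$, then $p^*=p$ with probability at least $1-Bn^{-K}-n^{(\beta-K)/2}$.

**Remark 3.2.** Under the null hypothesis and under local alternatives, the procedure thus returns the classical $p$-value with high probability. Against other alternatives it may reject without determining $D$.

## 4 Computational Aspects

We count comparisons of coordinates and arithmetic operations on $O(\log n)$-bit integers. Sums of labels are scaled by $n$, or by $2$ when $\pi=1/2$, to make them integers.

**Cost of the certificate.** Suppose $V$ is sorted in each coordinate. At a node $W$, the grid and the sorted lists of the children take $O(d^2(|W|+q))$ time. Prefix sums then give $G(W)$ in $O(d|W|+dq^d)$ time.

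Slabs in one coordinate are disjoint, so the nodes at depth $t$ have total size at most $d^tM$. There are at most $kd^kq^{k-1}\le kd^kM^{2/3}$ nodes of depth less than $k$, and $q^d\le(2d)^{O(d)}M^{1/3}$. Since $k\le2d$, the total time is $(2d)^{O(d)}M$.

**Cost of one call.** Let $d$ be fixed. A call on $C=[l,h]$ receives $U=U(C)$ and $F(l)$, and uses
$$F(b)=F(l)+S(U\cap A(b))-S(U\cap A(l)),\qquad b\in C.\tag{4}$$
Its work has three parts.

1. Sorting $U$, building the grids and computing the certificates take $O(M\log n+R)$ time.
2. The multilinear expansion of $\varphi$ writes the indicator of $A(b)$ as a combination of $2^d$ orthant indicators. Prefix sums therefore give $F$ at all lower corners in Step 1 or Step 4 in $O(M+(r+R+1)^d)=O(M+\sqrt n)$ time.
3. For Step 5, distribute $U$ into at most $(2r+1)^d$ buckets according to the comparisons with the endpoints of the coarse intervals. The undecided set of a block is a union of buckets. There are at most $r^{2d}$ blocks, so finding the light ones and running the greedy algorithm take $O(r^{4d})=O(\sqrt n)$ time. Listing the undecided set of a chosen block is charged to the call on that block.

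Thus one call, excluding its descendants, costs
$$O(M\log n+\sqrt n).\tag{5}$$
The size $M$ shrinks by a factor of at least $\sqrt r$ at each level, so the recursion has depth at most $40d^2$. A call has at most $r^d$ children. The worst-case running time is therefore $O(n^{2d+1}\log n)$.

**Other statistics.** A box, a union of a fixed number of boxes, and a decision tree with a fixed number of splits are Boolean functions of a fixed number of threshold tests. We may duplicate coordinates and enumerate the finitely many choices of $\varphi$ and of the tested features. Theorem 3 and Corollary 3.1 therefore hold for these classes too. For $\pi=1/2$, the classifier that predicts $1$ on $A(b)$ makes $\sum_jy_j-2F(b)$ errors. So exact empirical risk minimization over these classes on random labels, which is the computation behind the empirical Rademacher complexity, takes expected time $O(n\log n)$.

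## 5 Conclusion and Future Work

In every fixed dimension, KS testing can be done at the asymptotic cost of sorting per permutation, with a valid level and a negligible loss of power. Three questions remain. 1) The threshold $n_0$ given by our proof of Theorem 3 is very large, and we make no claim about practical speed. A sharper analysis and an implementation would be useful. 2) Can the factor $(2d)^{O(d)}$ in Theorem 2 be reduced to $2^{O(d)}$? 3) Does Theorem 3 hold when one sample is polynomially smaller than the other?

## Appendix A Proofs

We use two consequences of the Berry–Esseen theorem. Let $X$ be a sum of $N$ independent variables, each of the form $\pm(y_j-\pi)$ with a fixed sign, and put $v=\pi(1-\pi)\ge\pi_0/2$. The distribution function of $X/\sqrt{Nv}$ is within $1/\sqrt{Nv}$ of the standard normal one. Hence, for every interval $I$ of length $L$,
$$\Pr[X\in I]\le(L+2)/\sqrt{Nv}.\tag{6}$$
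Also, there is $c_1=c_1(\pi_0)>0$ such that, for all $N$ large enough in terms of $\pi_0$,
$$\Pr[X>3\sqrt N]\ge c_1.\tag{7}$$

### A.1 Proof of Lemma 3.1

If $\{l',\dots,h'\}$ is not the last interval of its side, then by maximality more than $|V|/r$ points of $V$ have their coordinate in $(l',h'+1]$. These ranges are disjoint, so there are fewer than $r$ such intervals.

A point of $V$ outside every $V_i$ compares in the same way with all $b\in[l,h]$. It therefore does not belong to $U([l,h])$.

For (2), classify each $j\in V\cap(\mathcal O(b)\setminus\mathcal O(l))$ by the first $i$ with $x_{ji}>l_i$. The $i$th class is $V_i\cap\mathcal O(l_1,\dots,l_{i-1},b_i,\dots,b_d)$, and its sum is at most $T(V_i)$ in absolute value.

For (3), write $\varphi(z)=\sum_{I\subseteq[d]}c_I\prod_{i\in I}z_i$. Möbius inversion gives $|c_I|\le2^{|I|}$, so $\sum_I|c_I|\le3^d$. Let $b^I$ be $b$ with the coordinates outside $I$ replaced by $n$. Then
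$$S(V\cap A(b))=\sum_Ic_I\,S(V\cap\mathcal O(b^I)).$$
Apply (2) to each cell $[l^I,h^I]$. Its slabs are $V_i$ for $i\in I$ and are empty otherwise. ∎

### A.2 Proof of Lemma 3.2

By (2), every node $W$ of depth less than $k$ satisfies
$$T(W)\le G(W)+d\max_{W'\text{ a child of }W}T(W').$$
A node at depth $t$ has at most $Mq^{-t}$ points, and $T(W)\le|W|$. Since $d\le q^{1/4}/2$ and $q^k\ge M^{2/3}$, the nodes at depth $k$ contribute at most $d^kMq^{-k}\le Mq^{-3k/4}\le\sqrt M$. Unrolling the recursion gives $T(V)\le\Lambda(V)$.

The tree does not depend on the labels and has at most $(dq)^t$ nodes at depth $t$. Apply Theorem 1 to each of them with $z_t=z+1+t+t\log(dq)$. The total failure probability is at most $\sum_{t\ge0}e^{-z-1-t}\le e^{-z}$. We also have
$$d+z_t\le(d+z)(2+3t\log q)\le8(d+z)q^{t/2}.$$
Since $G(W)\le T(W)$, outside the failure event the $t$th term of the sum in (1) is at most
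$$c\,d^{\,t}\sqrt{8M(d+z)q^{-t/2}}\le c\,2^{-t}\sqrt{8M(d+z)}.$$
Summing over $t$ proves the claim. ∎

### A.3 Proof of Lemma 3.3

Put $u=dM/r$, $s=8d(K+1)$ and $J=2^s$. By Lemma 3.1, every coarse cell has at most $u$ undecided points. For a coarse cell $C_i$, let $A_i$ denote the set $A(\cdot)$ at its lower corner.

Call a tuple $(C_0,\dots,C_s)$ of coarse cells *independent* if there are disjoint sets $E_1,\dots,E_s\subseteq[n]$ such that:

- each $E_t$ has at least $u$ points and avoids every $U(C_i)$;
- each $E_t$ is contained in or disjoint from each $A_i$;
- the $s\times s$ matrix $N_{it}=\mathbf 1\{E_t\subseteq A_i\}-\mathbf 1\{E_t\subseteq A_0\}$, for $1\le i,t\le s$, is nonsingular.

This notion does not involve the labels.

*Step 1: independent cells rarely tie.* Fix an independent tuple and its sets $E_t$. Condition on all labels outside $E_1\cup\dots\cup E_s$. The points of $E_t$ are decided in each $C_i$, so
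$$f(C_i)=\text{constant}+\sum_{t:\,E_t\subseteq A_i}S(E_t).$$
Suppose every $C_i$ contains a near-optimal point. Then $|f(C_i)-f(C_0)|\le w$ for all $i$, so the vector $N\,(S(E_t))_{t\le s}$ lies in a fixed cube of side $2w$. The entries of $N$ belong to $\{0,\pm1\}$, so by Cramer's rule those of $N^{-1}$ are at most $(s-1)!$ in absolute value. Each $S(E_t)$ therefore lies in a fixed interval of length $2\,s!\,w$. These $s$ sums are independent and $w\ge1$, so by (6) the event has probability $O((w/\sqrt u)^s)$.

There are at most $r^{d(s+1)}\le r^{2ds}$ tuples. We have $w/\sqrt u\le\sqrt{r/R}\log n$, $r^{2d+1/2}=O(n^{1/(8d)})$ and $R^{-1/2}\le n^{-1/(4d)}$. Thus the probability that some independent tuple has a near-optimal point in each of its cells is
$$O\big((r^{2d+1/2}R^{-1/2}\log n)^s\big)=O(n^{-K-1}\log^sn)\le n^{-K}.$$

*Step 2: many separated cells contain an independent tuple.* Call coarse cells $C_i,C_{i'}$ *separated* if $|A_i\triangle A_{i'}|>\rho/2$. Take $J$ pairwise separated cells. Remove their undecided points, at most $Ju$ in total. Partition the remaining points into at most $2^J$ atoms according to membership in the $J$ sets $A_i$. Call an atom *large* if it has at least $u$ points.

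For large $n$ we have $\rho/2\ge(J+2^J)u$, so every $A_i\triangle A_{i'}$ contains a large atom. The incidence vectors of the sets $A_i$ on the large atoms are therefore $2^s$ distinct $0/1$ vectors. An affine space of dimension $t$ projects injectively onto some $t$ coordinates, so it contains at most $2^t$ such vectors. Hence the differences between our vectors and any one of them have rank at least $s$. A nonsingular $s\times s$ minor gives an independent tuple.

*Step 3: choosing $\mathcal A$.* Assume the event of Step 1 does not occur. Among the coarse cells containing a near-optimal point, choose a maximal pairwise separated family. By Step 2 it has fewer than $J$ members. Let $\mathcal A$ contain one near-optimal point from each member.

Any coarse cell $C'$ containing a near-optimal point fails to be separated from some member. For the corresponding $a\in\mathcal A$ and all $b\in C'$,
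$$|A(b)\triangle A(a)|\le u+\rho/2+u\le\rho.\qquad∎$$

### A.4 Proof of Lemma 3.4

Fix $a\in C$ and write $\Delta(b)=A(b)\triangle A(a)$. Put $\zeta_j=-(y_j-\pi)$ for $j\in A(a)$ and $\zeta_j=y_j-\pi$ otherwise. Then
$$F(b)-F(a)=\sum_{j\in\Delta(b)}\zeta_j .$$
Let $t=\lceil\log^2n\rceil$ and $\sigma_0=3t^2\rho\le12\rho\log^4n$. The *scales* are the numbers $\sigma=2^i\sigma_0\le n$, for $i\ge0$.

At scale $\sigma$, consider the sets $\Delta(b)$, $b\in C$, whose sizes lie in $[\sigma,2\sigma)$. Fix a maximal subfamily $\mathcal D_\sigma$ whose pairwise intersections have at most $\sigma/t^2$ points. These choices do not use the labels. Call $a$ *exposed* if $|\mathcal D_\sigma|\ge t$ at some scale.

*Step 1: exposed points are not near-optimal.* Take distinct $\Delta_1,\dots,\Delta_t\in\mathcal D_\sigma$. Split each $\Delta_i$ into the part $\Delta_i'$ that it shares with the other $t-1$ sets and the remainder $\Delta_i''$. Then $|\Delta_i'|\le\sigma/t$. The sets $\Delta_i''$ are disjoint, and each has at least $\sigma/2$ points.

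By Hoeffding's inequality, all the sums $\sum_{j\in\Delta_i'}\zeta_j$ are at least $-\sqrt\sigma$, except with probability $te^{-2t}$. By (7) and independence, some sum $\sum_{j\in\Delta_i''}\zeta_j$ exceeds $3\sqrt{\sigma/2}>2\sqrt\sigma$, except with probability $(1-c_1)^t$. When both statements hold, some $b\in C$ satisfies
$$F(b)-F(a)>\sqrt\sigma\ge\sqrt\rho\ge w,$$
where the last inequality uses $R\ge r\log n$. So an exposed point is near-optimal with probability $e^{-\Omega(\log^2n)}$. There are at most $(n+1)^d$ points $a$. With probability at least $1-n^{-K}$, no exposed point is near-optimal.

*Step 2: the grid of a point that is not exposed.* Let $Z_\sigma$ be the union of $\mathcal D_\sigma$, so that $|Z_\sigma|\le2t\sigma$. By maximality,
$$|\Delta(b)|\in[\sigma,2\sigma)\quad\Longrightarrow\quad|\Delta(b)\cap Z_\sigma|>\sigma/t^2.\tag{8}$$
Let $\Gamma_a$ be the common refinement, over all scales, of the $4dt^3$-grids of $Z_\sigma$ in $C$. It has $O(t^3\log n)=O(\log^7n)$ intervals per coordinate.

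Let $b,b'$ lie in one cell of $\Gamma_a$, with $|\Delta(b)|\le\rho$. By Lemma 3.1, the set $A(b)\triangle A(b')$ contains at most $d|Z_\sigma|/(4dt^3)\le\sigma/(2t^2)$ points of $Z_\sigma$. Hence, at every scale,
$$|\Delta(b')\cap Z_\sigma|\le\rho+\frac{\sigma}{2t^2}\le\frac{\sigma}{3t^2}+\frac{\sigma}{2t^2}<\frac{\sigma}{t^2}.$$
By (8), $|\Delta(b')|$ lies in none of the intervals $[\sigma,2\sigma)$. Therefore $|\Delta(b')|<\sigma_0$. ∎

### A.5 Proof of Theorem 2

*Upper bound.* Draw fair coins $y_1,\dots,y_n$. Draw $x_j$ from $P$ if $y_j=1$ and from $Q$ otherwise. With $\pi=1/2$ and $z=\log(1/\delta)$, reject if
$$\Lambda([n])>c_0\sqrt{n(d+z)}.$$
The running time was bounded in Section 4. If $P=Q$, the labels are independent of the points, so Lemma 3.2 bounds the rejection probability by $\delta$.

Otherwise, fix an orthant whose probabilities under $P$ and $Q$ differ by more than $\varepsilon$. The sum of $y_j-1/2$ over the points in this orthant has mean greater than $n\varepsilon/4$ in absolute value. It is a sum of $n$ independent terms in $[-1/2,1/2]$. By Hoeffding's inequality, with probability at least $1-\delta$,
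$$\Lambda([n])\ge T([n])\ge n\varepsilon/4-\sqrt{nz/2}.$$
This exceeds the threshold once $n$ is a sufficiently large constant multiple of $(d+z)/\varepsilon^2$.

*Lower bound.* Suppose a test uses $m$ samples from each distribution. In both constructions below $Q$ is fixed, so only the first sample is informative.

First let $Q$ be uniform on two points, and let $P$ either equal $Q$ or give them masses $1/2\pm2\varepsilon$. The Kullback–Leibler divergence is at most $16\varepsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16m\varepsilon^2}$, so $m=\Omega(\log(1/\delta)/\varepsilon^2)$. This suffices for $d<4$.

For $d\ge4$ we use the second moment method, as for planted partitions [12]. Put $k=\lfloor d/4\rfloor$, and let $Q$ be uniform on the points $e_i+e_{2k+j}$ with $i,j\in[2k]$. Choose $\alpha',\beta'\in\{\pm1\}^k$ uniformly, put $\alpha=(\alpha',-\alpha')$ and $\beta=(\beta',-\beta')$, and let
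$$P_{\alpha\beta}(e_i+e_{2k+j})=\frac{1+5\varepsilon\alpha_i\beta_j}{4k^2}.$$
Consider the orthant whose corner has coordinates $\mathbf 1\{\alpha_i=1\}$, then $\mathbf 1\{\beta_j=1\}$, then zeros. It contains exactly the support points with $\alpha_i=\beta_j=1$. Thus $d_{KS}(P_{\alpha\beta},Q)\ge5\varepsilon/4$.

Let $X,Y$ be independent sums of $k$ random signs, and put $\theta=25m\varepsilon^2/k$. If $\theta\le1/2$, the sub-Gaussian bounds for $Y$ and then $X$ give
$$1+\chi^2\big(\mathbb EP_{\alpha\beta}^m\,\|\,Q^m\big)=\mathbb E\Big(1+\frac{25\varepsilon^2XY}{k^2}\Big)^m\le\mathbb Ee^{\theta XY/k}\le\mathbb Ee^{\theta^2X^2/(2k)}\le(1-\theta^2)^{-1/2}.$$
The total variation distance is then below $1/5$, whereas the test requires it to be at least $3/4$. Hence $m>k/(50\varepsilon^2)$. ∎

### A.6 Proof of Theorem 3

*Correctness.* In Step 1 all slabs are empty, so $F$ is constant on each grid cell. In the other case, (3), (4) and Lemma 3.2 give
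$$g(C')\le f(C')\le g(C')+\lambda\tag{9}$$
for every coarse cell $C'$. A coarse cell containing a maximizer is therefore live. Each coarse cell is itself a light block, since $dM/r\le M/\sqrt r$, so the cover in Step 5 exists. The chosen blocks lie in $C$, and one of them contains a maximizer. By induction, the call returns $f(C)$.

*The number of children.* Take independent labels and put $K'=\lceil K\rceil+2d+2$. Fix a cell $C$ with $M>R$. Its fine grid has at most $d(r+R)$ slabs, each with at most $M/R$ points. Lemma 3.2 with $z=(K'+1)\log n$ shows that $2\lambda\le w$ with probability at least $1-n^{-K'}$, for large $n$. Assume this event, together with the conclusions of Lemmas 3.3 and 3.4 for the exponent $K'$.

By (9), a live cell $C'=[l',h']$ has $g(C')\ge f(C)-2\lambda$, so it contains a near-optimal point. Assign to it a point $a\in\mathcal A$ as in Lemma 3.3. Group the live cells according to three data: the point $a$, the cell of $\Gamma_a$ containing $l'$, and the cell of $\Gamma_a$ containing $h'$. There are $O(\log^{14d}n)$ groups.

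For one group, let $l$ be the coordinatewise minimum of its lower corners and $h$ the coordinatewise maximum of its upper corners. Then $[l,h]$ is a block containing the group. In each coordinate $i$, all the values $l_i'$ lie in one interval of $\Gamma_a$, and so does $l_i$. The same holds for the values $h_i'$ and $h_i$. Thus each corner $b'$ of $[l,h]$ lies in the same cell of $\Gamma_a$ as the corresponding corner $b$ of any member of the group.

Lemma 3.3 gives $|A(b)\triangle A(a)|\le\rho$, so Lemma 3.4 gives $|A(b')\triangle A(a)|\le12\rho\log^4n$. Every point of $U([l,h])$ belongs to $A(b')\triangle A(a)$ for some corner $b'$. Hence
$$|U([l,h])|\le12\cdot2^d\,(M/r)\log^5n\le M/\sqrt r$$
for large $n$, and the block is light.

The live cells can therefore be covered by $O(\log^{14d}n)$ light blocks. The greedy algorithm loses a factor of at most $1+\log(r^d)$ [6]. So the call on $C$ has $O(\log^{14d+1}n)$ children.

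*The running time.* There are at most $(n+1)^{2d}$ cells. The bound on the number of children therefore holds for all of them simultaneously, except with probability $3(n+1)^{2d}n^{-K'}$. In particular it holds for the cells that the algorithm visits, although their choice depends on the labels.

Permuted labels are independent labels conditioned on $\sum_jy_j=\pi n$. This value is the mode of the binomial distribution, so it has probability at least $1/(n+1)$. In either model, the failure probability is thus at most $3(n+1)^{2d+1}n^{-K'}\le n^{-K}/2$ for large $n$.

Outside the failure event, the depth bound $40d^2$ shows that there are $(\log n)^{O(1)}$ calls. Every call except the first has $M\le n/\sqrt r\le n^{1-1/(40d^2)}$. By (5), these calls together take at most $n$ steps for $n\ge n_0$. The first call takes $O(n\log n)$ steps, with a constant depending only on $d$.

The same argument applies to $-F$, which proves the tail bound. Taking $K=2d+1$ and using the worst-case bound of Section 4 gives the expected running time. ∎

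### A.7 Proof of Corollary 3.1

The running time follows from the definition of $D^*$. If $P=Q$, then given the pooled points, the vectors $y^0,\dots,y^B$ are independent and identically distributed. Since $D^*$ is a deterministic function of the points and labels, the values $D^*(y^i)$ are exchangeable. This gives $\Pr[p^*\le\alpha]\le\alpha$.

For any data set, each of $y^1,\dots,y^B$ is a vector of permuted labels. By Theorem 3, $D^*(y^i)=D(y^i)$ for all $i\ge1$, except with probability $Bn^{-K}$. Since always $D^*(y^0)\ge D(y^0)$, it follows that $p^*\le p$.

For the last claim, it remains to bound the probability of a timeout on $y^0$. Let $\mu=(P+Q)/2$ and $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then
$$\chi^2(P\|\mu)=\chi^2(Q\|\mu)=\int\frac{(dP-dQ)^2}{2(dP+dQ)}\le H^2.$$
The likelihood ratio of the two samples with respect to $\mu^n$ therefore has second moment at most $(1+H^2)^n\le n^\beta$. Under $\mu^n$, a timeout has probability at most $n^{-K}$. By the Cauchy–Schwarz inequality, its probability under $(P,Q)$ is at most $n^{(\beta-K)/2}$. ∎
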